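\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
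\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Global Convergence in Deep Networks\\
via Reweighting the Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsipory, Gaash, Harel, Srebro and Soudry showed that $L_2$-regularized
continuous-time Langevin dynamics (CLD) brings the expected training loss of a
finite-width deep network down to an explicit floor, at a rate independent of
the temperature. We give a short, self-contained proof of their theorem.
Weighting each trajectory by the Gibbs factor of its starting point makes the
process stationary, so one use of H\"older's inequality replaces their analysis
of R\'enyi divergences. Treating noise and weight decay as a single operator
reduces all derivative estimates to one scalar recursion over the layers.
The argument covers shallow and deep networks together, under weaker
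hypotheses and with a slightly smaller floor.
\end{abstract}

\section{Introduction}

Most convergence proofs for wide neural networks keep the Neural Tangent Kernel
(NTK) well conditioned by keeping the weights near their initial values
\citep[e.g.,][]{du2019}. Persistent noise rules this out. General results on
Langevin dynamics allow the weights to move freely, but their rates can be
exponentially small in the inverse temperature $\beta$ \citep{raginsky2017}.

\citet[Theorem 5.1]{tsipory2026} avoided both limitations. They expand the loss
by It\^o's formula, and bound each term at time $t$ by a high moment at
initialization. For this transfer they develop a R\'enyi version of the
second-law argument of \citet{harel2025}. Their proof also needs a
well-posedness theory for the dynamics, a strengthening of the NTK bound of
\citet{banerjee2023}, and separate estimates of the gradient, Laplacian and
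weight-decay terms. To our knowledge, it is the only earlier proof of the theorem.

In this work, we keep their plan of transferring It\^o's formula to
initialization, and remove most of the machinery used to carry it out. No
divergence, backpropagated vector or network Hessian is estimated. We use no
lemma of \citep{tsipory2026} or \citep{banerjee2023}. Beyond basic stochastic
calculus, we rely only on the four standard facts stated in
App.~\ref{app:facts}.

\paragraph{Main contributions.}
\begin{itemize}
\item We obtain the change of measure directly from stationarity
(Lemma~\ref{lem:transfer}). The same observation shows that the dynamics do
not explode (Proposition~\ref{prop:cld}).
\item We control the gradient, Laplacian and weight-decay terms at once, by a
forward recursion for one number per layer (Lemma~\ref{lem:forward}).
\item We bound the kernel by comparing each layer's Gram matrix with its own
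conditional mean (Lemma~\ref{lem:gram}). This needs neither truncation nor a
separate concentration argument for the layer norms.
\item We deduce the theorem of \citep{tsipory2026} in full from one pointwise
inequality (Theorem~\ref{thm:main}).
\end{itemize}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. The norm $\norm{\cdot}$ is Euclidean for vectors and
spectral for matrices. Derivatives are taken in the parameters $\vth\in\R^P$,
and $\nabla$ of a vector-valued map is its Jacobian. The law of $\vth_0$ is
$p_0$, and $\norm{\varphi}_{L^q}=(\int|\varphi|^q\,\mathrm{d}p_0)^{1/q}$.
We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for
$a\lesssim b\lesssim a$. Constants are positive. They may depend on the
activation $\phi$, on $\sigma_0$, $R_y$ and the depth $L$ (all defined in
Section~\ref{sec:model}), and on the constants implicit in the hypotheses, but
on nothing else.

\section{Key technical result: reweighting the initialization}
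\label{sec:key}

Let $(\vth_t)$ be a time-homogeneous Markov process started from $p_0$, with a
stationary distribution proportional to $e^{-\Psi}p_0$ for some $\Psi\ge0$.
Give each trajectory the weight $e^{-\Psi(\vth_0)}$. This changes the initial
law but not the transitions, so the weighted process is stationary. Hence
\begin{equation}
\E\bigl[e^{-\Psi(\vth_0)}\varphi(\vth_t)\bigr]
\le\int\varphi\,e^{-\Psi}\,\mathrm{d}p_0
\qquad\text{for all $t\ge0$ and measurable $\varphi\ge0$.}
\label{eq:stationary}
\end{equation}
Equality holds, but only the inequality is needed.

\begin{lemma}[Change of measure]
\label{lem:transfer}
If \eqref{eq:stationary} holds, then for all $q>1$, $t\ge0$ and measurable
$\varphi\ge0$,
\[
\E\varphi(\vth_t)\le
\bigl(\E e^{\Psi(\vth_0)/(q-1)}\bigr)^{1-1/q}\,
\bigl\Vert\varphi\,e^{-\Psi/q}\bigr\Vert_{L^q}.
\]
\end{lemma}

\begin{proof}
Write $\varphi(\vth_t)=e^{\Psi(\vth_0)/q}\cdot e^{-\Psi(\vth_0)/q}\varphi(\vth_t)$.
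Apply H\"older's inequality with exponents $q/(q-1)$ and $q$, and then
\eqref{eq:stationary} to $\varphi^q$.
\end{proof}

The second-law inequality \citep[Lemma 2.2]{tsipory2026} follows by discarding
$e^{-\Psi/q}$ and applying Cauchy--Schwarz to the first factor. We keep the
weight $e^{-\Psi/q}$, because it will bound the loss on the event that the
kernel degenerates.

\section{Regularized Langevin dynamics}
\label{sec:cld}

Fix $\Lam\succ0$ and $\beta>0$. Regularized CLD for a loss $\cL$ is
\begin{equation}
\mathrm{d}\vth_t=-\bigl(\nabla\cL(\vth_t)+\beta^{-1}\Lam\vth_t\bigr)\mathrm{d}t
+\sqrt{2/\beta}\,\mathrm{d}\mb{w}_t,
\qquad \vth_0\sim p_0=\cN(\mb{0},\Lam^{-1}),
\label{eq:cld}
\end{equation}
where $\mb{w}$ is a standard Brownian motion independent of $\vth_0$. The next
statement is proved in App.~\ref{app:wellposed} by a cutoff.

\begin{proposition}[Non-explosion and reweighting]
\label{prop:cld}
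Let $\cL\ge0$ be $C^2$, with $\nabla\cL$ of at most polynomial growth. Then the
solution of \eqref{eq:cld} exists for all time and satisfies
\eqref{eq:stationary} with $\Psi=\beta\cL$.
\end{proposition}

\paragraph{It\^o's formula.}
Noise and weight decay together form the Ornstein--Uhlenbeck operator
\[
\cA=\Delta-(\Lam\vth)^\top\nabla ,
\]
and the drift of $\cL(\vth_t)$ is $-\norm{\nabla\cL}^2+\beta^{-1}\cA\cL$.
Convergence therefore reduces to a statement in which time does not appear.

\begin{corollary}
\label{cor:drift}
In the setting of Proposition~\ref{prop:cld}, suppose that $\gamma>0$, $q>1$
and a measurable $\Phi\ge0$ satisfy
\begin{equation}
-\norm{\nabla\cL}^2+\beta^{-1}\cA\cL\le-\gamma\cL+\gamma\Phi
\quad\text{on }\R^P,
\qquad\quad
\E e^{\beta\cL(\vth_0)/(q-1)}\le2 .
\label{eq:conditions}
\end{equation}
Then, for every finite $\cL_\infty\ge2\Vert\Phi e^{-\beta\cL/q}\Vert_{L^q}$ and
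all $t\ge0$,
\[
\E\cL(\vth_t)\le\bigl(\E\cL(\vth_0)-\cL_\infty\bigr)e^{-\gamma t}+\cL_\infty .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:transfer} gives $\E\Phi(\vth_u)\le\cL_\infty$ for all $u\ge0$.
Apply It\^o's formula to $e^{\gamma t}\cL(\vth_t)$, stopped at
$\tau_R=\inf\{t:\norm{\vth_t}\ge R\}$. The stochastic integral has a bounded
integrand, so
\[
\E\bigl[e^{\gamma(t\wedge\tau_R)}\cL(\vth_{t\wedge\tau_R})\bigr]
\le\E\cL(\vth_0)+\int_0^t\gamma e^{\gamma u}\,\E\Phi(\vth_u)\,\mathrm{d}u
\le\E\cL(\vth_0)+(e^{\gamma t}-1)\cL_\infty .
\]
Let $R\to\infty$ and use Fatou's lemma.
\end{proof}

\section{Model: deep neural network}
\label{sec:model}

The model and assumptions are those of \citep[Theorem 5.1]{tsipory2026}. The
data are $(\mb{x}_i,y_i)\in\R^d\times\R$ for $i\in[n]$, and $\mb{X}$ is the
matrix with rows $\mb{x}_i^\top$. The network has a constant number $L\ge1$ of
hidden layers, each of width $m$. Starting from $\mb{h}_i^{(0)}=\mb{x}_i$, set
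\[
\mb{z}_i^{(l)}=s_l\mb{W}^{(l)}\mb{h}_i^{(l-1)},\qquad
\mb{h}_i^{(l)}=\phi\bigl(\mb{z}_i^{(l)}\bigr)\in\R^m\quad(l\in[L]),\qquad
f_i=s_{L+1}\mb{v}^\top\mb{h}_i^{(L)},
\]
where the scales $s_l>0$ are fixed and $\phi$ acts entrywise. All of
$\vth=(\mb{W}^{(1)},\dots,\mb{W}^{(L)},\mb{v})$ is trained, on the loss
\[
\cL=\frac1{2n}\sum_{i=1}^n r_i^2,\qquad r_i=f_i-y_i .
\]

\paragraph{Weight initialization.}
Fix $\sigma_0>0$. With $Z\sim\cN(0,1)$, put $c_\phi=\E\phi(\sigma_0Z)^2>0$ and
$\nu_0^2=\sigma_0^2/c_\phi$. The matrix $\Lam$ is diagonal. Its entries are
$a_l/\nu_0^2$ on the coordinates of $\mb{W}^{(l)}$ and $a_{L+1}$ on those of
$\mb{v}$, where
\[
a_1=s_1^2d,\qquad a_l=s_l^2m\quad(2\le l\le L),\qquad
a_{L+1}=s_{L+1}^2m/\kappa^2 .
\]
The output scale $\kappa>0$ is arbitrary.

\begin{assumption}[Activation]
\label{ass:activation}
The function $\phi$ is $C^2$, with $\phi(0)=0$, $|\phi|\le M$, and
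$\phi',\phi''$ bounded.
\end{assumption}

\begin{assumption}[Data scaling]
\label{ass:scaling}
For each $i$, $\norm{\mb{x}_i}^2=c_\phi d$ and $|y_i|\le R_y$.
\end{assumption}

\begin{assumption}[Data separability]
\label{ass:separability}
For $\mb{g}\sim\cN(\mb{0},\nu_0^2a_1^{-1}\mb{I}_d)$, the matrix
$\mb{K}^{(1)}=\E[\phi(s_1\mb{X}\mb{g})\phi(s_1\mb{X}\mb{g})^\top]$ has smallest
eigenvalue $\lambda_1>0$.
\end{assumption}

Under $p_0$, each $\mb{z}_i^{(1)}$ has law $\cN(\mb{0},\sigma_0^2\mb{I}_m)$.
Thus $\mb{K}^{(1)}$ has diagonal entries $c_\phi$, and
$\lambda_1\le c_\phi\le M^2$. The entries of $\nabla\cL$ are polynomials in
the weights and in bounded values of $\phi$ and $\phi'$, so
Proposition~\ref{prop:cld} applies.

\section{Global convergence under regularized CLD}
\label{sec:main}

The bound is expressed through
\[
\bar\kappa=\max(1,\kappa),\qquad N=\frac n{\lambda_1},\qquad
\bar a=\sum_{l=1}^La_l,\qquad
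S=\frac{\bar a}{s_{L+1}^2m}
=\frac{s_1^2d}{s_{L+1}^2m}+\sum_{l=2}^L\frac{s_l^2}{s_{L+1}^2}.
\]

\begin{theorem}[Global convergence]
\label{thm:main}
Train the network of Section~\ref{sec:model} by \eqref{eq:cld}, under
Assumptions~\ref{ass:activation}--\ref{ass:separability}. Suppose that
$\beta\gtrsim n$ and $m\gtrsim\bar\kappa^2\beta$. There are constants
$c_1,c_2,C$ such that, for all $t\ge0$,
\begin{equation}
\E\cL(\vth_t)\le\bigl(\E\cL(\vth_0)-\cL_\infty\bigr)
e^{-c_1s_{L+1}^2\frac{\lambda_1m}{n}t}+\cL_\infty ,
\label{eq:main}
\end{equation}
where
\begin{equation}
\cL_\infty=C\left[
\bar\kappa^2\exp\Bigl(-\frac{c_2m}{\bar\kappa^2\beta N}\Bigr)
+\frac N\beta\bigl(1+\kappa^2S\bigr)
+\frac{N^2}{\beta}\kappa^2\bar\kappa^2S^2
+\frac{N^2}{\beta^2\kappa^4}\right].
\label{eq:floor}
\end{equation}
\end{theorem}

Section~\ref{sec:analysis} checks that this contains both the deep and the
shallow statement of \citep[Theorem 5.1]{tsipory2026}.

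\subsection{Proof}
\label{sec:proof}

We need two properties of the initialization. The first, proved in
App.~\ref{app:gram}, concerns the $n\times n$ Gram matrices
$\mb{G}^{(l)}=\bigl(\frac1m\langle\mb{h}_i^{(l)},\mb{h}_{i'}^{(l)}\rangle\bigr)_{i,i'}$.

\begin{lemma}[Gram matrix]
\label{lem:gram}
There are constants $c_1,c$ such that the set
$\cB=\{\vth:\lambda_{\min}(\mb{G}^{(L)})<c_1\lambda_1\}$ satisfies
$p_0(\cB)\le Ln\,e^{-cm/N}$.
\end{lemma}

The second, proved in App.~\ref{app:forward}, contains all the derivative
estimates.

\begin{lemma}[Derivatives]
\label{lem:forward}
Let $g_i=\cA f_i+a_{L+1}f_i$. For $1\le q\lesssim m$ and each $i\in[n]$,
\[
\bigl\Vert\,\norm{\nabla f_i}^2\bigr\Vert_{L^q}\lesssim s_{L+1}^2m+\kappa^2\bar a,
\qquad\quad
\norm{g_i^2}_{L^q}\lesssim q\,\kappa^2\bar a^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Corollary~\ref{cor:drift} with
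\[
\gamma=c_1s_{L+1}^2m/N,\qquad q=1+b\beta,\qquad b=4(R_y^2+M^2)\bar\kappa^2 .
\]
The hypotheses give $q\asymp\bar\kappa^2\beta$ and $n\lesssim q\lesssim m$.

\emph{Step 1: the exponential moment.}
Under $p_0$ and given the hidden layers, $f_i$ is a centered Gaussian of
variance at most $\kappa^2M^2\le b/4$. Since
$\cL\le R_y^2+\frac1n\sum_if_i^2$, convexity gives
$\E e^{\cL(\vth_0)/b}\le e^{1/4}\,\E e^{Z^2/4}=e^{1/4}\sqrt2<2$.
This is the second condition in \eqref{eq:conditions}.

\emph{Step 2: the pointwise inequality.}
The last layer alone gives
\[
\norm{\nabla\cL}^2\ge\norm{\nabla_{\mb{v}}\cL}^2
=\frac{s_{L+1}^2m}{n^2}\,\mb{r}^\top\mb{G}^{(L)}\mb{r}
\ge2\gamma\cL\,(1-\mb{1}_{\cB}).
\]
By the chain rule, $\cA\cL=\frac1n\sum_i(\norm{\nabla f_i}^2+r_i\cA f_i)$. By
Young's inequality,
\[
r_i\cA f_i=r_i(g_i-a_{L+1}y_i)-a_{L+1}r_i^2
\le\frac{\beta\gamma}2r_i^2+\frac{g_i^2+a_{L+1}^2R_y^2}{\beta\gamma}.
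\]
Hence the first condition in \eqref{eq:conditions} holds with
\[
\Phi=2\cL\,\mb{1}_{\cB}+\frac1n\sum_{i=1}^n\left(
\frac{\norm{\nabla f_i}^2}{\beta\gamma}+\frac{g_i^2}{\beta^2\gamma^2}
+\frac{a_{L+1}^2R_y^2}{\beta^2\gamma^2}\right).
\]

\emph{Step 3: the floor.}
Use $\cL e^{-\beta\cL/q}\le q/\beta$ in the first term of $\Phi$, and
$e^{-\beta\cL/q}\le1$ in the others. Minkowski's inequality and the two lemmas
give
\[
\bigl\Vert\Phi e^{-\beta\cL/q}\bigr\Vert_{L^q}\lesssim
\frac q\beta(Ln)^{1/q}e^{-cm/(qN)}
+\frac{s_{L+1}^2m+\kappa^2\bar a}{\beta\gamma}
+\frac{q\kappa^2\bar a^2}{\beta^2\gamma^2}
+\frac{a_{L+1}^2}{\beta^2\gamma^2}.
\]
Here $(Ln)^{1/q}\lesssim1$ because $q\gtrsim n$. Substituting
$q\asymp\bar\kappa^2\beta$, $s_{L+1}^2m/\gamma\asymp N$,
$\bar a/\gamma\asymp NS$ and $a_{L+1}/\gamma\asymp N/\kappa^2$ gives the four
terms of \eqref{eq:floor}, in order.
\end{proof}

\subsection{Analysis of the convergence result}
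\label{sec:analysis}

\paragraph{The original statement.}
Theorem 5.1 of \citep{tsipory2026} assumes $\beta\gtrsim N$ and
$m\gtrsim\bar\kappa^2\beta N\ln N\ln(\bar\kappa^4\beta)$. As in its proof, both
logarithms are understood to be at least $1$. Since $N\ge n/M^2$, these
hypotheses imply ours. Its conclusion is \eqref{eq:main} with a floor equal to a
sufficiently large constant times
\begin{equation}
(1+\bar\kappa^4\beta)\exp\Bigl(-\frac{c_2m}{\bar\kappa^2\beta N\ln N}\Bigr)
+\frac N\beta(1+\kappa^2S)+\frac{N^2}\beta\kappa^2\bar\kappa^2T
+\frac{N^2}{\beta^2\kappa^4},
\label{eq:oldfloor}
\end{equation}
where
\[
T=\frac1{s_{L+1}^4}\left[\frac{s_1^4d^2}{m^2}
+\Bigl(\sum_{l=2}^Ls_l^2\Bigr)^2+\sum_{l=2}^Ls_l^4\right]\ge\frac{S^2}2 .
\]
The floor stated there for $L=1$ is \eqref{eq:oldfloor} plus $N^2S^2/\beta^2$.
Each term of \eqref{eq:floor} is at most a constant times the corresponding
term of \eqref{eq:oldfloor}, and the right-hand side of \eqref{eq:main} is
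nondecreasing in $\cL_\infty$. Both statements follow.

\paragraph{Width requirements.}
The first term of \eqref{eq:floor} has no $\ln N$ in its exponent and no
$\beta$ in its prefactor. Let $\lambda_1\asymp1$, $\kappa=1$ and $S\lesssim1$,
which covers the NTK parameterization and, for $d\le m$, the standard one. A
floor of $\varepsilon\in(0,1)$ is then reached when $\beta\ge C'n^2/\varepsilon$
and $m\ge C'\beta n\ln(2/\varepsilon)$, for a large constant $C'$. This saves
logarithmic factors. The polynomial orders are those of \citep{tsipory2026}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison to the proof of \citet{tsipory2026}.}
Table~\ref{tab:comparison} lists what has been replaced. Several ideas in
Section~\ref{sec:proof} and App.~\ref{app:forward} are theirs: transferring at a
moment of order $\bar\kappa^2\beta$, taking the descent from the last layer,
conditioning on the hidden layers to exploit the Gaussian $\mb{v}$, and
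absorbing the residual by Young's inequality.

\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.27\linewidth}@{}}
\toprule
Step & \citet{tsipory2026} & This work\\
\midrule
Change of measure &
Data processing, a R\'enyi second law, relative R\'enyi divergences and a
R\'enyi change of measure (their App.~B) &
One H\"older inequality\\
\addlinespace
Well-posedness &
Analytic theory of SDEs with non-smooth coefficients (their App.~F) &
A cutoff and \eqref{eq:stationary}\\
\addlinespace
Kernel at initialization &
Subgaussian truncation, matrix Chernoff, a Bernstein induction for the layer
norms, and \citep[Lemma 4.3]{banerjee2023} (their App.~D) &
One induction, using matrix Chernoff and Claim~\ref{claim:hermite}\\
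\addlinespace
Gradient, Laplacian and weight decay &
Three separate estimates, using backpropagation and a recursion for Hessian
traces against test matrices (their Apps.~G, H) &
The scalar recursion \eqref{eq:recursion}\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related techniques.}
The principle behind Lemma~\ref{lem:transfer} is classical. A Markov operator
contracts $L^q$ of its stationary measure, which is dual to the monotonicity
of R\'enyi divergences and underlies warm-start arguments in sampling
\citep{lovasz1993}. \citet{oberman2026} applies such arguments to training with
strongly convex losses. The recursion \eqref{eq:recursion} rests on the chain
rule for diffusion operators \citep{bakry2014}. Carrying a Jacobian and a
Laplacian forward through a network is the Forward Laplacian algorithm of
\citet{li2023}; we carry only their norms. Layerwise use of matrix Chernoff
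bounds and Hermite expansions appears in \citep{nguyen2021,banerjee2023}, and
whitening before applying matrix concentration is standard
\citep[e.g.,][]{spielman2011}. Claim~\ref{claim:hermite} is due to
\citet{guo2019}.

\paragraph{Scope.}
Outside their main theorem, \citet{tsipory2026} note that $\phi'$ may be merely
Lipschitz and that only the last hidden activation need be bounded. They also
prove a zero-loss result for shallow networks once the noise is switched off.
We do not treat these extensions. In particular, App.~\ref{app:gram} uses the
bound $|\phi|\le M$, which the theorem assumes, in every layer.

\appendix

\section{Auxiliary facts}
\label{app:facts}

\begin{fact}[Gibbs stationarity; a special case of {\citep[Theorem 2.1]{roberts1996}}]
\label{fact:gibbs}
Let $U\in C^2(\R^P)$ have bounded Hessian, with $\int e^{-U}<\infty$. Then
$\mathrm{d}\vth_t=-\beta^{-1}\nabla U(\vth_t)\,\mathrm{d}t+\sqrt{2/\beta}\,\mathrm{d}\mb{w}_t$
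has a global solution, and the probability density proportional to $e^{-U}$ is
stationary.
\end{fact}

\begin{fact}[Matrix Chernoff; {\citep[Theorem 1.1]{tropp2012}} with $\delta=1/2$]
\label{fact:chernoff}
Let $\mb{Y}_1,\dots,\mb{Y}_m$ be independent positive semidefinite $n\times n$
matrices with $\E\mb{Y}_j=\mb{I}$ and $\norm{\mb{Y}_j}\le R$. Then
$\frac1m\sum_j\mb{Y}_j\succeq\frac12\mb{I}$ with probability at least
$1-ne^{-m/(8R)}$.
\end{fact}

\begin{fact}[Gaussian matrices; {\citep[Theorem II.13]{davidson2001}}]
\label{fact:gaussian}
If $\mb{\Gamma}\in\R^{m\times k}$, $k\le m$, has independent $\cN(0,1)$ entries,
then $\mathbb{P}(\norm{\mb{\Gamma}}>2\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$.
Integrating, $(\E\norm{\mb{\Gamma}}^p)^{1/p}\lesssim\sqrt m+\sqrt p$ for $p\ge1$.
\end{fact}

\begin{fact}[Hermite polynomials; {\citep[Section 1.4 and Proposition 2.2.1]{nourdin2012}}]
\label{fact:hermite}
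The normalized Hermite polynomials $H_0=1,H_1,\dots$ are an orthonormal basis of
$L^2(\cN(0,1))$. If $Z,Z'$ are jointly Gaussian and standard, with correlation
$\rho$, then $\E[H_k(Z)H_{k'}(Z')]=\rho^k\mb{1}_{k=k'}$.
\end{fact}

\section{Well-posedness of the dynamics}
\label{app:wellposed}

\begin{proof}[Proof of Proposition~\ref{prop:cld}]
The drift $\mb{b}=-\nabla\cL-\beta^{-1}\Lam\vth$ is locally Lipschitz. So
\eqref{eq:cld} has a unique solution up to $\zeta=\lim_{R\to\infty}\tau_R$,
where $\tau_R=\inf\{t:\norm{\vth_t}\ge R\}$.

Let $\cL_R$ be a compactly supported $C^2$ function equal to $\cL$ on
$\{\norm{\vth}\le R\}$. Let $\vth^R_t$ solve \eqref{eq:cld} for the loss
$\cL_R$, with the same $\vth_0$ and $\mb{w}$, so that $\vth^R_t=\vth_t$ for
$t<\tau_R$. By Fact~\ref{fact:gibbs} with
$U=\beta\cL_R+\frac12\vth^\top\Lam\vth$, this process preserves the measure
$e^{-\beta\cL_R}p_0$. Hence, for measurable $\varphi\ge0$,
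\[
\E\bigl[e^{-\beta\cL(\vth_0)}\varphi(\vth_t);\,t<\tau_R\bigr]
\le\E\bigl[e^{-\beta\cL_R(\vth_0)}\varphi(\vth^R_t);\,\Vert\vth^R_t\Vert<R\bigr]
=\int_{\norm{\vth}<R}\varphi\,e^{-\beta\cL}\,\mathrm{d}p_0 .
\]
Letting $R\to\infty$ gives \eqref{eq:stationary} with the expectation
restricted to $\{t<\zeta\}$.

It remains to show that $\zeta=\infty$. Take $\varphi=\norm{\mb{b}}$, which is
$p_0$-integrable, and integrate over $t\in[0,t_0]$. We find that
$\int_0^{t_0\wedge\zeta}\norm{\mb{b}(\vth_t)}\mathrm{d}t<\infty$ almost surely.
By \eqref{eq:cld}, the path is then bounded on $[0,t_0\wedge\zeta)$, which
forces $\zeta>t_0$. This holds for every $t_0$.
\end{proof}

\section{Lower bound on the Gram matrix at initialization}
\label{app:gram}

We include the proof of the following consequence of
\citep[Corollary 1]{guo2019}.

\begin{claim}
\label{claim:hermite}
Let $\mb{u}\in\R^n$ be a centered Gaussian vector with positive variances and
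correlation matrix $\mb{R}\succeq\mu\mb{I}$, where $\mu\ge0$. If
$\Var\phi(u_i)\ge V$ for all $i$, then
$\E[\phi(\mb{u})\phi(\mb{u})^\top]\succeq\mu V\mb{I}$.
\end{claim}

\begin{proof}
Expand $\phi(u_i)=\sum_kd_{ik}H_k(u_i/\sqrt{\Var u_i})$, and put
$\mb{D}_k=\diag(d_{1k},\dots,d_{nk})$. Let $\circ$ denote the entrywise product,
which preserves positive semidefiniteness by Schur's theorem. Since $\mb{R}$
has unit diagonal,
$\mb{R}^{\circ k}-\mu\mb{I}=(\mb{R}-\mu\mb{I})\circ\mb{R}^{\circ(k-1)}\succeq0$
for $k\ge1$. By Fact~\ref{fact:hermite},
\[
\E[\phi(\mb{u})\phi(\mb{u})^\top]=\sum_{k\ge0}\mb{D}_k\mb{R}^{\circ k}\mb{D}_k
\succeq\mu\sum_{k\ge1}\mb{D}_k^2
=\mu\diag\bigl(\Var\phi(u_i)\bigr)\succeq\mu V\mb{I}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Work under $p_0$. Given the layers below $l$, we have
$\mb{G}^{(l)}=\frac1m\sum_{j=1}^m\phi(\mb{u}_j)\phi(\mb{u}_j)^\top$, where
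$\mb{u}_j\in\R^n$ lists the preactivations of neuron $j$ on the data. These
vectors are conditionally i.i.d.\ centered Gaussians, with covariance
$\nu_0^2\mb{G}^{(l-1)}$ when $l\ge2$. Let $\mb{K}^{(l)}$ be the conditional mean
of $\mb{G}^{(l)}$; for $l=1$ this is the matrix of
Assumption~\ref{ass:separability}. Define
\[
\cE_l=\bigl\{\mb{G}^{(k)}\succeq\tfrac12\mb{K}^{(k)}\text{ for all }1\le k\le l\bigr\},
\]
with $\cE_0$ the whole space. This one comparison passes on lower bounds for
both the spectrum and the diagonal. We show by induction that there are
constants $b_l\in(0,M^2]$ with
\begin{equation}
\mb{K}^{(l)}\succeq b_l\lambda_1\mb{I}
\quad\text{and}\quad\min_iK^{(l)}_{ii}\ge b_l
\qquad\text{on }\cE_{l-1}.
\label{eq:induction}
\end{equation}

For $l=1$, take $b_1=\min(1,c_\phi)$. Suppose \eqref{eq:induction} holds for some
$l<L$. On $\cE_l$, we have $\mb{G}^{(l)}\succeq\frac12b_l\lambda_1\mb{I}$, and
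the diagonal entries of $\mb{G}^{(l)}$ lie in $[b_l/2,M^2]$. The preactivations
of layer $l+1$ therefore satisfy the hypotheses of Claim~\ref{claim:hermite}
with
\[
\mu=\frac{b_l\lambda_1}{2M^2},\qquad
V=\min_{b_l/2\le x\le M^2}\Var\phi\bigl(\nu_0\sqrt x\,Z\bigr).
\]
The function $\phi$ is continuous, bounded and nonconstant, since
$\phi(0)=0<c_\phi$. So this variance is positive and continuous in $x$, and $V$
is a constant in $(0,M^2]$. The claim gives $\mb{K}^{(l+1)}\succeq\mu V\mb{I}$,
and $K_{ii}^{(l+1)}\ge V$ because a second moment is at least the variance.
Thus $b_{l+1}=b_lV/(2M^2)$ completes the induction.

Now fix layers $1,\dots,l-1$ in $\cE_{l-1}$, and write $\mb{K}=\mb{K}^{(l)}$.
The matrices
$\mb{Y}_j=\mb{K}^{-1/2}\phi(\mb{u}_j)\phi(\mb{u}_j)^\top\mb{K}^{-1/2}$ have mean
$\mb{I}$ and norm at most $nM^2/(b_l\lambda_1)=M^2N/b_l$. By
Fact~\ref{fact:chernoff},
\[
p_0(\cE_{l-1}\setminus\cE_l)\le n\exp\Bigl(-\frac{b_lm}{8M^2N}\Bigr).
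\]
Sum over $l\in[L]$. On $\cE_L$ we have
$\mb{G}^{(L)}\succeq\frac12b_L\lambda_1\mb{I}$, so the lemma holds with
$c_1=b_L/2$ and $c=\min_lb_l/(8M^2)$.
\end{proof}

\section{Derivatives of the network at initialization}
\label{app:forward}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
Fix $i$ and drop it from the notation. Direct differentiation gives two rules
for a scalar $C^2$ function $u$ of the parameters:
\begin{equation}
\cA\phi(u)=\phi'(u)\,\cA u+\phi''(u)\norm{\nabla u}^2,
\qquad
\cA(\theta_ku)=\theta_k\,(\cA u-\Lambda_{kk}u),
\label{eq:rules}
\end{equation}
the second provided that $u$ does not depend on the coordinate $\theta_k$. For
a map $\mb{z}:\R^P\to\R^m$, let $\cA$ act entrywise and set
\[
Q(\mb{z})=\norm{\nabla\mb{z}}^2+\frac{\norm{\cA\mb{z}}}{\sqrt m}.
\]
The Jacobian is squared so that the recursion for $Q$ is linear. The hidden
weights enter it only through
\[
B=1+\frac{\Vert\mb{z}^{(1)}\Vert}{\sqrt m}+\sum_{l=2}^L\bigl\Vert s_l\mb{W}^{(l)}\bigr\Vert .
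\]

\emph{Activations.}
We have $\nabla\phi(\mb{z})=\diag(\phi'(\mb{z}))\nabla\mb{z}$. Each of the $m$
rows of $\nabla\mb{z}$ has norm at most $\norm{\nabla\mb{z}}$, so the first rule
in \eqref{eq:rules} gives
$\norm{\cA\phi(\mb{z})}\lesssim\norm{\cA\mb{z}}+\sqrt m\norm{\nabla\mb{z}}^2$.
Hence $Q(\phi(\mb{z}))\lesssim Q(\mb{z})$.

\emph{Linear maps.}
Write $\mb{z}=\mb{z}^{(l)}$, $\mb{W}=\mb{W}^{(l)}$ and $\mb{h}=\mb{h}^{(l-1)}$.
Since $\mb{h}$ does not depend on $\mb{W}$,
\[
\nabla\mb{z}\,\nabla\mb{z}^\top
=s_l^2\norm{\mb{h}}^2\mb{I}+(s_l\mb{W}\nabla\mb{h})(s_l\mb{W}\nabla\mb{h})^\top,
\qquad
\cA\mb{z}=s_l\mb{W}\cA\mb{h}-\frac{a_l}{\nu_0^2}\,\mb{z}.
\]
In every layer, $s_l^2\norm{\mb{h}}^2\le M^2a_l$ and
$\norm{\mb{z}}\lesssim B\sqrt m$. For $l=1$, both $\nabla\mb{h}$ and
$\cA\mb{h}$ vanish. With the convention $Q(\mb{h}^{(0)})=0$, we obtain at every
$\vth$
\begin{equation}
Q(\mb{h}^{(l)})\lesssim Q(\mb{z}^{(l)})\lesssim B^2\bigl(a_l+Q(\mb{h}^{(l-1)})\bigr).
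\label{eq:recursion}
\end{equation}
Thus $Q_L:=Q(\mb{h}^{(L)})\lesssim B^{2L}\bar a$. Under $p_0$, the vector
$\mb{z}^{(1)}/\sigma_0$ and the matrices $\sqrt m\,s_l\mb{W}^{(l)}/\nu_0$ for
$l\ge2$ have independent standard Gaussian entries. Since $q\lesssim m$,
Fact~\ref{fact:gaussian} gives $\norm{B}_{L^{4Lq}}\lesssim1$. Therefore
$\norm{Q_L}_{L^{2q}}\lesssim\bar a$.

\emph{Output.}
Write $s_{L+1}\mb{v}=\kappa\vxi/\sqrt m$. Under $p_0$, the vector $\vxi$ is
standard Gaussian and independent of the hidden layers. Splitting the gradient
between $\mb{v}$ and the hidden layers, and using the second rule in
\eqref{eq:rules}, we get
\[
\norm{\nabla f}^2\le M^2s_{L+1}^2m+\kappa^2Q_L\frac{\norm{\vxi}^2}m,
\qquad
g=\cA f+a_{L+1}f=\frac\kappa{\sqrt m}\,\vxi^\top\cA\mb{h}^{(L)} .
\]
The first bound of the lemma follows by independence, because
$\Vert\,\norm{\vxi}^2\Vert_{L^q}\lesssim m$ by Fact~\ref{fact:gaussian}. Given
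the hidden layers, $g$ is a centered Gaussian with standard deviation at most
$\kappa Q_L$. Hence
$\norm{g^2}_{L^q}=\norm{g}_{L^{2q}}^2\lesssim q\kappa^2\norm{Q_L}_{L^{2q}}^2
\lesssim q\kappa^2\bar a^2$.
\end{proof}

\end{document}
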